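# Ideal Learning Machines in Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

A learning-machine is maximal in a domain of languages if no machine learns everything that it learns there, and more besides. Osherson, Stob, and Weinstein showed that in the domain of all recursively enumerable languages, the maximal text-learners all learn one collection, the finite languages. We prove that this uniqueness holds in every domain, describe the collection concerned, and give a necessary and sufficient condition for its existence. We then determine exactly which of the standard relaxations of identification preserve uniqueness, both for texts and for informants.

## SECTION 1: INTRODUCTION

A learner is seldom meant to cope with every possible language. An engineer designs for a particular family of problems, and a child faces only the languages that people can speak. Relative to such a *domain*, a machine may be called ideal, or *maximal*, if no other machine learns strictly more of the domain. Two maximal machines might seem free to specialize, each learning languages that the other misses. If so, choosing an ideal learner means deciding which languages to give up. If not, the domain itself dictates what an ideal learner learns.

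Osherson, Stob, and Weinstein (1982, Proposition 2) settled the matter for the domain of all recursively enumerable (r.e.) languages, under Gold's (1967) definition of identification from text. The finite languages form the only maximal identifiable collection. Their proof enlarges a collection by deleting a point from one of its infinite languages. In a general domain, the resulting language need not be available.

Later work asks how, and how far, learners can be extended. Case and Fulk (1999) show that every learnable class of computable functions has an infinitely larger learnable extension. Jain, Kötzing, and Stephan (2012) study when such extensions can be found effectively, and which classes can be added to every learnable class. De Jongh and Vargas-Sandoval (2019) count maximal extensions for learners allowed only one conjecture. To our knowledge, uniqueness in an arbitrary domain has not been treated for identification in the limit.

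We answer the question for Gold's criterion and for its standard relaxations. These allow errors in the final conjectures, or allow the learner to move forever among several final conjectures.

**Theorem.**

1. *Under Gold's criterion for texts, every domain has at most one maximal collection. It consists of the isolated languages of the domain, and it exists just in case these form an identifiable and dense collection.*
2. *For texts, uniqueness holds in every domain if the errors have a fixed finite bound and the final conjectures are finite in number. It also holds if arbitrary finite error and infinitely many final conjectures are both allowed.*
3. *If just one of these two allowances is made, uniqueness holds in every domain of recursive languages. But for each nonzero r.e. Turing degree, some domain of languages of that degree is partitioned into infinitely many maximal collections.*
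4. *For informants, uniqueness holds in every domain under all these criteria.*
5. *The number of maximal collections is always 0, 1, or ℵ₀.*

Section 2 defines the criteria, as well as "isolated" and "dense." Section 3 proves the claims about texts and recovers the 1982 result as a special case. Sections 4 and 5 treat informants, and Section 6 tabulates the findings.

## SECTION 2: TEXT-IDENTIFICATION

### 2.1 Languages, Domains, and Texts

A *language* is an r.e. subset of the set $N$ of natural numbers, and $W_i$ is the language with index $i$. A *domain* is any collection of languages; no effectiveness or closure is assumed. For $a\in N$, two sets are *$a$-variants* if their symmetric difference has at most $a$ elements. They are *$*$-variants* if it is finite.

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the members of $L$ occur. (Pauses give the empty language a text.) For a finite sequence $\sigma$, the set of numbers in $\sigma$ is $\mathrm{rng}(\sigma)$, and $\sigma$ is *from* $X$ if $\mathrm{rng}(\sigma)\subseteq X$. Concatenation is written $\sigma\tau$. A *learning-machine* is a partial computable function from finite sequences to indices.

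### 2.2 Criteria and Maximality

A *criterion* is a pair $(a,b)$ with $a\in N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*,\infty\}$. A machine $M$ *$(a,b)$-identifies* $L$ if, on each text for $L$, it is always defined and all but finitely many of its conjectures lie in some set $F$ of indices for $a$-variants of $L$. Here $|F|\le b$ if $b$ is a number, $F$ is finite if $b=*$, and the size of $F$ is unrestricted if $b=\infty$. Gold's criterion is $(0,1)$.[1] We omit the prefix when the criterion is fixed.

A collection is *identifiable* if one machine identifies all its members. It is *maximal in* the domain $\mathcal U$ if it is an identifiable subcollection of $\mathcal U$ that is properly included in no other. Equivalently, it is identifiable, and adding any further member of $\mathcal U$ destroys identifiability.

Machines may be assumed total. On input $\sigma$, repeat the last conjecture that $M$ produces when run for length$(\sigma)$ steps on the successive initial segments of $\sigma$, or output 0 if there is none. This delay preserves identification under every criterion.

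[1] In the usual notation, $(a,1)$ is $\mathrm{TxtEx}^a$, $(a,b)$ with $b\ne\infty$ is $\mathrm{TxtFex}^a_b$, and $(a,\infty)$ is $\mathrm{TxtBc}^a$. See Case and Lynes (1982), Osherson and Weinstein (1982), and Case (1999).

### 2.3 Locking Sequences and Cells

Our first tool is a standard form of a lemma of Blum and Blum (1975).

**Lemma 1.** *If $M$ $(a,b)$-identifies $L$, there is a $\sigma$ from $L$ such that*
$$F=\{M(\sigma\tau):\tau\text{ is from }L\}$$
*contains only indices for $a$-variants of $L$, and is finite if $b\neq\infty$.*

*Proof.* Otherwise every $\sigma$ from $L$ has an extension from $L$ on which $M$'s conjecture either is not for an $a$-variant of $L$ or, in case $b\ne\infty$, exceeds the length of $\sigma$. Alternately pass to such an extension and append the next term of a fixed text for $L$. The result is a text for $L$ on which $M$ fails. □

Such a $\sigma$ is a *locking sequence* for $L$.

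Let $D$ be a finite set, and let $E$ be an r.e. family of finite sets, each given by an explicit list. The *cell* determined by $D$ and $E$ is
$$C(D,E)=\{X\subseteq N: D\subseteq X,\text{ and no member of }E\text{ is a subset of }X\}.$$
Cells have the following properties.[2]

- **(C1)** The intersection of two cells is a cell.
- **(C2)** The sets that agree with a given set on a given finite set of points form a cell.
- **(C3)** If $D$ is finite and $H$ is recursive, the interval $[D,H]=\{X:D\subseteq X\subseteq H\}$ is a cell.
- **(C4)** Membership of $X$ in a given cell can be decided in the limit from a text for $X$.

For (C4), answer "yes" on $\sigma$ when $\mathrm{rng}(\sigma)$ includes $D$ but includes no member of $E$ enumerated within length$(\sigma)$ steps.

A language $H$ is *$a$-isolated from* a collection $\mathcal L$ if some cell $C$ contains $H$, and every member of $\mathcal L\cap C$ is an $a$-variant of $H$. We do not require $H\in\mathcal L$. Let $I^a(\mathcal U)$ consist of the members of $\mathcal U$ that are $a$-isolated from $\mathcal U$. The members of $I^0(\mathcal U)$ are called *isolated*. A subcollection of $\mathcal U$ is *dense* if it meets every cell that meets $\mathcal U$.

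**Lemma 2.** *Fix any criterion $(a,b)$.*

*(i) If $\mathcal A$ and $\mathcal B$ are identifiable and $C$ is a cell, then $(\mathcal A\cap C)\cup(\mathcal B-C)$ is identifiable.*

*(ii) If $\mathcal L$ is identifiable and $H$ is $a$-isolated from $\mathcal L$, then $\mathcal L\cup\{H\}$ is identifiable.*

*Proof.* For (i), follow the machine for $\mathcal A$ when the procedure of (C4) says "yes," and the machine for $\mathcal B$ otherwise. For (ii), let $C$ be the isolating cell. A machine that always conjectures one index for $H$ identifies $\mathcal A=(\mathcal L\cap C)\cup\{H\}$. Apply (i) with $\mathcal B=\mathcal L$. □

[2] Cells are effective versions of the locally closed sets used in topological accounts of identifiability. For those accounts, and for the role of isolated points, see Luo and Schulte (2006), de Brecht and Yamamoto (2010), and Baltag, Gierasimczuk, and Smets (2016). The cell in Lemma 3 below comes from the idea of a stabilizing sequence (Fulk, 1990).

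## SECTION 3: MAXIMAL TEXT-IDENTIFICATION

### 3.1 Bounded Error, Finitely Many Conjectures

We begin with the family of criteria that includes Gold's.

**Proposition 1.** *Let $a\in N$ and $b\ne\infty$, and let $\mathcal U$ be any domain. No collection other than $I^a(\mathcal U)$ is maximal in $\mathcal U$. Moreover, $I^a(\mathcal U)$ is maximal if and only if it is identifiable and dense.*

The proof rests on the fact that every language a machine learns lies in a cell from which any one language can be added.

**Lemma 3.** *Let $a\in N$ and $b\neq\infty$. If $\mathcal L$ is identifiable and $L\in\mathcal L$, there is a cell $C$ containing $L$ such that every language in $C$ is $a$-isolated from $\mathcal L$.*

*Proof of the Lemma.* Let $M$ identify $\mathcal L$, and take $\sigma$ and the finite set $F$ given by Lemma 1 for $L$. Put
$$C=C\big(\mathrm{rng}(\sigma),\ \{\mathrm{rng}(\tau):M(\sigma\tau)\notin F\}\big).$$
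Then $L\in C$. If $G\in\mathcal L\cap C$, then on a text for $G$ beginning with $\sigma$, all conjectures from $\sigma$ onward lie in $F$. Hence:

(†) Every member of $\mathcal L\cap C$ is an $a$-variant of $W_i$ for some $i\in F$.

Let $H\in C$ be a language. For each $i\in F$, let $Y_i=H\triangle W_i$ if this set has at most $a$ elements. Otherwise let $Y_i$ consist of $a+1$ of its elements. The members of $C$ that agree with $H$ on $\bigcup_{i\in F}Y_i$ form a cell $C'$ containing $H$.

Suppose $G\in\mathcal L\cap C'$, and choose $i$ by (†). Since $Y_i\subseteq G\triangle W_i$, we have $|Y_i|\le a$, and so $Y_i=H\triangle W_i$. Therefore
$$G\triangle H=(G\triangle W_i)-Y_i,$$
which has at most $a$ elements. Thus $C'$ $a$-isolates $H$ from $\mathcal L$. □

*Proof of Proposition 1.* Write $I$ for $I^a(\mathcal U)$, and let $\mathcal L$ be maximal. By Lemma 2(ii), $\mathcal L$ contains each member of $\mathcal U$ that is $a$-isolated from $\mathcal L$. In particular $I\subseteq\mathcal L$. Also $\mathcal L$ is dense, since a cell that misses $\mathcal L$ $a$-isolates each of its languages from $\mathcal L$.

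Now let $L\in\mathcal L$, and take $C$ from Lemma 3. By the preceding paragraph, $\mathcal U\cap C\subseteq\mathcal L$. Since $L\in C$, some cell $C'$ $a$-isolates $L$ from $\mathcal L$. Then $C\cap C'$ $a$-isolates $L$ from $\mathcal U$. So $\mathcal L=I$.

Conversely, let $I$ be identifiable and dense, and suppose that $I\cup\{H\}$ is identifiable, where $H\in\mathcal U$. Lemma 3, applied to this collection, yields a cell $C$ that $a$-isolates $H$ from $I$. Suppose some $G\in\mathcal U\cap C$ differed from $H$ at $a+1$ points. The members of $C$ that agree with $G$ at those points would form a cell meeting $\mathcal U$ and missing $I$, contrary to density. So $C$ $a$-isolates $H$ from $\mathcal U$, and $H\in I$. □

**Corollary.** *Under Gold's criterion, a subcollection of $\mathcal U$ is maximal if and only if it is identifiable and dense. There is at most one such subcollection.*

*Proof.* It remains only to check that an identifiable, dense $\mathcal L$ is maximal. If $H\in\mathcal U$ and $\mathcal L\cup\{H\}$ is identifiable, Lemma 3 gives a cell containing $H$ and no other member of $\mathcal L$. By density, $H\in\mathcal L$. □

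Since $I^a(\mathcal U)$ and density do not depend on $b$, a machine that is maximal under Gold's criterion cannot be surpassed even by one that vacillates among finitely many correct indices.

### 3.2 Four Domains

The following examples concern Gold's criterion.

*All languages.* The finite languages are identifiable. They are dense, because a nonempty cell $C(D,E)$ contains $D$. So they form the only maximal collection. This is the result of Osherson, Stob, and Weinstein (1982).

*The r.e. subgroups of the additive rationals.* The cyclic subgroups are identified by conjecturing the subgroup generated by the data, with an index that depends only on its nonnegative generator. They are dense, because a cell $C(D,E)$ that contains a subgroup also contains the subgroup generated by $D$. So the maximal machines learn exactly the cyclic subgroups.

*The languages $K\cup\{x\}$, $x\in N$, where $K$ is the halting set.*[3] Those with $x\notin K$ are identified by conjecturing $K\cup\{x\}$ for the least datum $x$ not yet enumerated in $K$. Suppose that $C(D,E)$ contained $K$ and no other member of the domain. Then $x\notin K$ would hold just in case $K\cup\{x\}$ includes a member of $E$, making the complement of $K$ r.e. So the languages other than $K$ are dense, and the maximal machines give up exactly $K$.

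*The r.e. deductively closed theories in the language of arithmetic.* Suppose $C(D,E)$ isolates $T$. A sentence $\varphi$ lies outside $T$ just in case the deductive closure of $T\cup\{\varphi\}$ includes a member of $E$. Hence $T$ is decidable. Now one cell selects exactly the consistent extensions of Robinson's finitely axiomatized arithmetic, and none of these is decidable (Tarski, Mostowski, & Robinson, 1953). The isolated theories are therefore not dense, and there is no maximal machine.

[3] This is a familiar unidentifiable collection; see Osherson, Stob, and Weinstein (1986). The decidability argument in the next example parallels one for groups by Simmons (1973).

### 3.3 Recursive Domains and the Weakest Criterion

Say that $H$ has a *$k$-telltale in* $\mathcal L$ if, for some finite $D\subseteq H$, every member of $\mathcal L\cap[D,H]$ is a $k$-variant of $H$. We read $2a$ as $*$ when $a=*$.[4]

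**Proposition 2.** *Suppose that either*

*(i) $(a,b)=(*,\infty)$, or*

*(ii) every member of $\mathcal U$ is recursive, and $a=*$ or $b=\infty$.*

*Then any maximal collection in $\mathcal U$ consists of exactly the members of $\mathcal U$ that have a $2a$-telltale in $\mathcal U$.*

*Proof.* We first claim that if $\mathcal L\subseteq\mathcal U$ is identifiable and $H\in\mathcal U$ has a $2a$-telltale $D$ in $\mathcal L$, then $\mathcal L\cup\{H\}$ is identifiable.

In case (i), let $M$ identify $\mathcal L$. If $D\not\subseteq\mathrm{rng}(\sigma)$, conjecture $M(\sigma)$. Otherwise conjecture a program that enumerates $W_{M(\sigma)}$ until it finds that $\mathrm{rng}(\sigma)\subseteq H$, and from then on enumerates $H$ instead. Consider a text for $G\in\mathcal L\cup\{H\}$. If $G\in[D,H]$, almost all conjectures are for finite variants of $H$, and hence of $G$. Otherwise $G\in\mathcal L$, and almost all conjectures enumerate the same sets as those of $M$.

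In case (ii), $[D,H]$ is a cell. By Lemma 2(i) it suffices to identify the subsets of $H$ that are $2a$-variants of $H$. If $a=*$, a constant machine does this. Otherwise $b=\infty$. On $\sigma$, conjecture $H$ with the $a$ least elements of $H-\mathrm{rng}(\sigma)$ deleted, or all of them if there are fewer. On a text for a subset that omits $k\le2a$ elements, the deleted elements eventually include the least $\min(k,a)$ omitted ones. There are then at most $|k-a|\le a$ errors. This proves the claim.

Let $\mathcal L$ be maximal and identified by $M$. By the claim, $\mathcal L$ contains every member of $\mathcal U$ with a $2a$-telltale in $\mathcal U$.

Conversely, let $L\in\mathcal L$ have locking sequence $\sigma$, and put $D=\mathrm{rng}(\sigma)$. Each $G\in\mathcal L\cap[D,L]$ is a $2a$-variant of $L$, because on a text for $G$ beginning with $\sigma$, late conjectures are for $a$-variants of both. Suppose $H\in\mathcal U\cap[D,L]$ is not a $2a$-variant of $L$. Then no subset of $H$ is one either, so $[D,H]$ misses $\mathcal L$. Thus $H\notin\mathcal L$, yet the claim allows us to add $H$. This contradiction shows that $D$ is a $2a$-telltale for $L$ in $\mathcal U$. □

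Propositions 1 and 2 establish uniqueness under the strictest criterion and under the weakest. The next two subsections show that it fails under every criterion they leave open.

[4] Telltales are due to Angluin (1980); for versions with errors, see Baliga, Case, and Jain (1999). The device that halves the errors in case (ii) is from Case and Lynes (1982). The self-correcting conjectures in case (i) are in the spirit of Harrington's construction, reported by Case and Smith (1983).

### 3.4 Unbounded Error, Finitely Many Conjectures

**Proposition 3.** *Let $\mathbf d$ be a nonzero r.e. degree. There are pairwise disjoint, nonempty collections $\mathcal A_0,\mathcal A_1,\dots$ of languages of degree $\mathbf d$, each maximal in their union under every criterion $(*,b)$ with $b\ne\infty$.*

*Proof.* By Dekker (1954), $\mathbf d$ contains a hypersimple set $S$. That is, $S$ is r.e. and coinfinite, and there is no infinite computable sequence of explicitly listed, pairwise disjoint finite sets that all meet $N-S$. Identify $N$ with $N\times N$, and put
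$$A_i=(N\times N)-\{(i,y):y\notin S\}.$$
Let $\mathcal A_i$ consist of the finite variants of $A_i$. These collections are pairwise disjoint, their members are r.e. of degree $\mathbf d$, and each is $(*,1)$-identified by a constant machine.

Suppose that $M$ $(*,b)$-identifies $\mathcal A_i\cup\{B\}$, where $B\in\mathcal A_j$ and $j\ne i$. Take $\sigma$ and the finite set $F$ given by Lemma 1 for $B$. Let $T_n=\{(x,y):x,y<n\}$, and fix $n_0>j$ such that $A_j-B\subseteq T_{n_0}$.

For $n\ge n_0$, the language $G_n=\mathrm{rng}(\sigma)\cup(A_i-T_n)$ belongs to $\mathcal A_i$ and is not a finite variant of $B$. So some $\tau$ from $G_n$ has $M(\sigma\tau)\notin F$, and we can find one effectively from $n$. By the definition of $F$, this $\tau$ contains an element outside $B$. That element lies outside $\mathrm{rng}(\sigma)$, hence outside $T_n$, hence outside $A_j$. It is therefore $(j,y)$ for some $y\ge n$ with $y\notin S$.

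Thus the finite set $\{y\ge n:(j,y)\in\mathrm{rng}(\tau)\}$ meets $N-S$. Repeat the search, each time choosing $n$ above all the sets already found. The resulting sequence contradicts hypersimplicity. □

### 3.5 Bounded Error, Infinitely Many Conjectures

**Proposition 4.** *Let $\mathbf d$ be a nonzero r.e. degree. There are pairwise disjoint, nonempty collections $\mathcal B_0,\mathcal B_1,\dots$ of languages of degree $\mathbf d$, each maximal in their union under every criterion $(a,\infty)$ with $a\in N$.*

The languages will sit on a colored tree, with one collection for each color. A child's language extends its parent's by a private infinite column. To learn the child, a machine must predict elements of this column. The parent may then absorb the data that prompted the prediction while omitting the predicted elements. This defeats machines that attempt a parent along with its children. A machine that attempts just one color survives, because the parent absorbs the region belonging to a grandchild either entirely or not at all.

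*Proof.* Fix an r.e. set $S$ of degree $\mathbf d$, with a computable enumeration in which each member enters at exactly one stage. Let $M_0,M_1,\dots$ be a standard list of all machines, partial ones included.

*The tree.* A *label* is a tuple $(c,e,a,\sigma,n)$, where $c,e,a,n\in N$ and $\sigma$ is a finite sequence of numbers and pauses. *Nodes* are finite sequences of labels, generated as follows. The empty sequence is a node of color 0. The children of a node $\alpha$ are obtained by appending any label whose coordinate $c$ differs from the color of $\alpha$; the child has color $c$. Write $\alpha\preceq\delta$ if $\alpha$ is an initial segment of $\delta$.

Identify $N$ computably with the set of pairs $(\alpha,k)$, where $\alpha$ is a node and $k\in N$. The *column* and the *region* of $\alpha$ are
$$P_\alpha=\{(\alpha,k):k\in N\},\qquad R_\alpha=\bigcup_{\delta\succeq\alpha}P_\delta .$$

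*The languages.* A nonempty node $\beta$ may be *retired* at one stage. It then receives a *cut* $r(\beta)$, which is less than that stage. In terms of the retirements, define
$$Z_\beta=\{(\beta,k):k\le r(\beta)\}\ \cup\ \bigcup\{R_\delta:\delta\text{ a child of }\beta\text{ retired by stage }r(\beta)\},$$
$$Q_{\gamma,s}=\{(\gamma,k):k\le s\}\ \cup\ \bigcup\{Z_\beta:\beta\text{ a child of }\gamma\text{ retired by stage }s\},$$
$$L_{\alpha,s}=\bigcup_{\gamma\preceq\alpha}Q_{\gamma,s},\qquad L_\alpha=\bigcup_sL_{\alpha,s}.$$
Note that $Z_\beta\subseteq R_\beta$, that $Q_{\gamma,s}\subseteq R_\gamma$, and that $L_{\alpha,s}$ increases with $s$.

Let $\beta$ have last label $(c,e,a,\sigma,n)$. A *witness for $\beta$ at stage $s$* is a pair $(r,\tau)$ such that:

- $r$ and the code number of $\tau$ are less than $s$;
- $\tau$ is from $L_{\beta,r}$;
- within $s$ steps, $M_e(\sigma\tau)$ halts and its conjecture enumerates $(\beta,r+1),\dots,(\beta,r+a+1)$.

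We retire $\beta$ at stage $s$ just in case $n$ enters $S$ at stage $s$ and $\beta$ has a witness at $s$. Its cut is the least $r$ in such a witness.[5]

Whether $(\delta,k)\in L_{\alpha,s}$ is determined by the retirements, through stage $s$, of the finitely many initial segments of $\delta$. Retirement at stage $s$ in turn consults only sets $L_{\beta,r}$ with $r<s$. So the recursion is well founded, and both relations are decidable. Each $L_\alpha$ is therefore r.e. It is also recursive in $S$, since with oracle $S$ we can decide whether and when any given node is retired.

A node is *alive at $s$* if none of its initial segments, itself included, has been retired by stage $s$. It is *permanent* if it is alive at every stage. For now, let
$$\mathcal B_c=\{L_\alpha:\alpha\text{ is permanent and has color }c\}.$$

*Three facts.*

(1) If $\alpha$ is permanent and $\beta$ is its child, then $L_\alpha\cap R_\beta$ is $Z_\beta$ if $\beta$ is ever retired, and is empty otherwise.

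Indeed, $L_\alpha$ is the union of the columns $P_\gamma$ with $\gamma\preceq\alpha$ and the sets $Z_\varepsilon$ for retired children $\varepsilon$ of those $\gamma$. The columns miss $R_\beta$. No such $\varepsilon$ is an initial segment of $\alpha$, so each is equal to $\beta$ or incomparable with it. Incomparable nodes have disjoint regions.

(2) If $\alpha$ is permanent and $L_\delta$ meets $P_\alpha$, then $\alpha\preceq\delta$.

For $P_\alpha$ can meet $Z_\varepsilon$ only if the retired node $\varepsilon$ is an initial segment of $\alpha$, which is impossible. It follows that distinct permanent nodes have distinct languages, so the $\mathcal B_c$ are pairwise disjoint.

(3) If $\beta$ is a retired child of $\alpha$, then $L_{\beta,r(\beta)}\subseteq L_\alpha$.

This holds because $Q_{\beta,r(\beta)}\subseteq Z_\beta$.

*Each color is identifiable without error.* Given data with range $D$, conjecture an index for the r.e. set
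$$V_c(D)=\bigcup\{L_{\delta,s}:\delta\text{ has color }c\text{ and is alive at }s,\ D\subseteq L_{\delta,s},\ D\cap P_\delta\ne\emptyset\}.$$
Let $\alpha$ be permanent of color $c$. It suffices to show that $V_c(D)=L_\alpha$ for every finite $D\subseteq L_\alpha$ that meets $P_\alpha$. Taking $\delta=\alpha$ and $s$ large gives $L_\alpha\subseteq V_c(D)$.

For the other inclusion, let $L_{\delta,s}$ be a term of the union. It meets $P_\alpha$, so $\alpha\preceq\delta$ by (2). We may suppose $\delta\ne\alpha$. As the two nodes have the same color, there are a child $\beta$ of $\alpha$ and a child $\beta'$ of $\beta$ with $\beta'\preceq\delta$. Since $D$ meets $P_\delta$, the language $L_\alpha$ meets $R_{\beta'}$. By (1), $\beta$ is eventually retired, $\beta'$ is retired by stage $r(\beta)$, and $R_{\beta'}\subseteq L_\alpha$. Because $\delta$ is alive at $s$, we have $s<r(\beta)$. By (3),
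$$L_{\delta,s}\subseteq L_{\beta,s}\cup R_{\beta'}\subseteq L_\alpha .$$

*No language of another color can be added.* Let $\alpha$ be permanent, of a color other than $c$. Suppose that the total machine $M_e$ $(a,\infty)$-identifies $\mathcal B_c\cup\{L_\alpha\}$, where $a\in N$. Let $\sigma$ be a locking sequence for $L_\alpha$, and let $\beta_n$ be the child of $\alpha$ with last label $(c,e,a,\sigma,n)$.

No $\beta_n$ is ever retired. For otherwise take a witness $(r,\tau)$ with $r=r(\beta_n)$. By (3), $\tau$ is from $L_\alpha$. By (1), the $a+1$ elements $(\beta_n,r+1),\dots,(\beta_n,r+a+1)$ of $W_{M_e(\sigma\tau)}$ lie outside $L_\alpha$. This contradicts the choice of $\sigma$.

Hence every $\beta_n$ is permanent, and $M_e$ identifies $L_{\beta_n}$. This language includes both $\mathrm{rng}(\sigma)$ and $P_{\beta_n}$. So for some $\tau$ from $L_{\beta_n}$, the set $W_{M_e(\sigma\tau)}$ contains almost all of $P_{\beta_n}$. For large enough $r$, the pair $(r,\tau)$ is a witness at all sufficiently late stages.

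Let $s(n)$ be the first stage at which $\beta_n$ has a witness. We have just shown that this computable function is total. A witness remains a witness at later stages, and $\beta_n$ is never retired, so $n$ cannot enter $S$ at or after stage $s(n)$. Thus $S$ is recursive, a contradiction.

Each $\mathcal B_c$ is therefore maximal. Each is nonempty, since the domain is nonempty and a single language is always identifiable.

Finally, replace every $L_\alpha$ by
$$S\oplus L_\alpha=\{2x:x\in S\}\cup\{2x+1:x\in L_\alpha\},$$
which has degree exactly $\mathbf d$. Texts and conjectures translate effectively between $X$ and $S\oplus X$, in both directions and without increasing the number of errors. So the replacement preserves maximality. □

[5] Waiting for $n$ to enter $S$ is the usual method of permitting; see Soare (1987).

### 3.6 The Number of Maximal Collections

Both counterexamples have infinitely many maximal collections. This is unavoidable.

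**Proposition 5.** *Under any criterion, a domain with two maximal collections has exactly $\aleph_0$ of them.*

*Proof.* Each maximal collection is the set of members of $\mathcal U$ identified by some machine, so there are at most $\aleph_0$.

Let $\mathcal A\ne\mathcal B$ be maximal. For a cell $C$, put $\mathcal M_C=(\mathcal A\cap C)\cup(\mathcal B-C)$, which is identifiable by Lemma 2(i). Suppose that $\mathcal M_C\cup\{H\}$ is identifiable, with $H\in\mathcal U$. If $H\in C$, combine this collection inside $C$ with $\mathcal A$ outside $C$. Lemma 2(i) shows that $\mathcal A\cup\{H\}$ is identifiable, so $H\in\mathcal A\cap C$. If $H\notin C$, we likewise obtain $H\in\mathcal B-C$. Thus every $\mathcal M_C$ is maximal.

Let $\Delta=\mathcal A\triangle\mathcal B$, and choose $L\in\mathcal A-\mathcal B$. If $\Delta$ were finite, (C2) would give a cell $C$ with $\Delta\cap C=\{L\}$. Then $\mathcal M_C=\mathcal B\cup\{L\}$, contrary to the maximality of $\mathcal B$. So $\Delta$ is infinite. Since cells separate its members, there are infinitely many sets of the form $\Delta\cap C$. As $\mathcal M_C\triangle\mathcal B=\Delta\cap C$, there are infinitely many $\mathcal M_C$. □

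## SECTION 4: INFORMANT-IDENTIFICATION

### 4.1 Informants and Criteria

An *informant* for $X$ reports, for each number, whether it belongs to $X$. A machine can sort the reports as they arrive. We therefore take its inputs to be the strings $X[0],X[1],\dots$, where $X[m]$ lists the first $m$ values of the characteristic function of $X$. Criteria and maximality are defined as in Section 2.2, and machines may again be assumed total.

Osherson, Stob, and Weinstein (1982) confine this paradigm to recursive languages and require decision procedures as conjectures. In that setting the proof of their Proposition 6 adds any one language to any identifiable collection, so only a whole domain can be maximal.

We keep r.e. languages and r.e. indices, for which proper maximal collections do occur. Ambos-Spies (2016) shows that $\{L\}\cup\{L\cup\{x\}:x\in N\}$ is $(0,1)$-identifiable from informants just in case $L$ is autoreducible, a property that some r.e. sets lack. Yet all its members other than $L$ are identifiable by the method used for $K$ in Section 3.2.

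### 4.2 Informant-Cells

An *informant-cell* is a class $\{X:\text{no }X[m]\text{ belongs to }E\}$, where $E$ is an r.e. set of binary strings. These are the $\Pi^0_1$ classes. They satisfy (C1) and (C2), and (C4) with informants in place of texts. Hence Lemma 2 and Proposition 5 hold for informants, with the same proofs. There is also a new property.

- **(C5)** For every language $H$, the class $\{X:H\subseteq X\}$ is an informant-cell.

To see this, let $E$ consist of the strings that report some member of $H$ as absent.

## SECTION 5: MAXIMAL INFORMANT-IDENTIFICATION

Throughout this section, identification is from informants and "cell" means informant-cell.

### 5.1 Uniqueness

Negative data remove both of the failures found in Section 3.

**Proposition 6.** *Fix any criterion and any domain $\mathcal U$. Any maximal collection in $\mathcal U$ is equal to*
$$J(\mathcal U)=\{L\in\mathcal U:\ \mathcal U\cap C\text{ is identifiable for some cell }C\text{ containing }L\}.$$

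**Lemma 4.** *Under any criterion, if $\mathcal L$ is identifiable and $L\in\mathcal L$, there is a cell $C$ containing $L$ such that $\mathcal L\cup\{H\}$ is identifiable for every language $H\in C$.*

*Proof of the Lemma.* Let $M$ $(a,b)$-identify $\mathcal L$. By (C5) and Lemma 2(i), a language $H$ can be added to $\mathcal L$ provided that
$$\mathcal L_H=\{H\}\cup\{G\in\mathcal L:H\subseteq G\}$$
is identifiable.

If $(a,b)=(*,\infty)$, every $H$ can be added. On input $\rho$, conjecture a program that enumerates $W_{M(\rho)}$ until all the numbers that $\rho$ reports as present have appeared in $H$, and from then on enumerates $H$ instead. On $H$, every conjecture is for a finite variant of $H$. On a proper superset of $H$, almost all conjectures enumerate the same sets as those of $M$.

For any other criterion, choose $n$ so that $F=\{M(L[m]):m\ge n\}$ has a size allowed by $b$ and contains only indices for $a$-variants of $L$. Let $C$ consist of the sets $X$ such that:

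(i) $L\subseteq X$;

(ii) if $b\ne\infty$, then $M(X[m])\in F$ for all $m\ge n$;

(iii) if $a\ne*$, then $|W_{M(X[m])}-X|\le a$ for all $m\ge n$.

A violation of any of these conditions is shown by a finite computation together with a finite initial segment of $X$. So $C$ is a cell, and it contains $L$.

Let $H\in C$ be a language. For $m\ge n$, the set $W_{M(H[m])}\cup H$ is an $a$-variant of $H$. This follows from (iii) if $a\ne*$. If $a=*$, then $b\ne\infty$, and it follows from (i) and (ii).

Take a computable $u$ with $W_{u(i)}=W_i\cup H$, and let $M'(\rho)=u(M(\rho))$. By the last paragraph and (ii), $M'$ identifies $H$. It also identifies each $G\in\mathcal L$ that includes $H$. Indeed, $(W_i\cup H)\triangle G\subseteq W_i\triangle G$, and applying $u$ does not increase the number of distinct conjectures. So $M'$ identifies $\mathcal L_H$. □

*Proof of Proposition 6.* Let $\mathcal L$ be maximal. If $C$ is a cell and $\mathcal U\cap C$ is identifiable, then $(\mathcal U\cap C)\cup(\mathcal L-C)$ is an identifiable superset of $\mathcal L$, and so equals $\mathcal L$. Hence $J(\mathcal U)\subseteq\mathcal L$.

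Conversely, given $L\in\mathcal L$, take $C$ from Lemma 4. By maximality, $\mathcal U\cap C\subseteq\mathcal L$. Thus $\mathcal U\cap C$ is identifiable, and $L\in J(\mathcal U)$. □

### 5.2 Existence

**Proposition 7.** *Proposition 1 and its Corollary hold for informants, with isolation and density defined by informant-cells.*

*Proof.* Beyond (C1), (C2), and Lemma 2, their proofs used texts only to obtain a cell containing $L$ and a finite set $F$ that satisfy (†). For $a\in N$ and $b\ne\infty$, the cell and the set $F$ in the proof of Lemma 4 satisfy (†), by condition (ii). □

## SECTION 6: CONCLUSION

Propositions 1 through 7 establish the Theorem. Table I displays the outcome.

**TABLE I**
Greatest Number of Maximal Collections in a Domain

| Errors | Final conjectures | Texts, arbitrary domains | Texts, domains of recursive languages | Informants |
|---|---|---|---|---|
| Bounded ($a\in N$) | Finitely many ($b\ne\infty$) | 1 | 1 | 1 |
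| Bounded ($a\in N$) | Unrestricted ($b=\infty$) | ℵ₀ | 1 | 1 |
| Finite ($a=*$) | Finitely many ($b\ne\infty$) | ℵ₀ | 1 | 1 |
| Finite ($a=*$) | Unrestricted ($b=\infty$) | 1 | 1 | 1 |

Under Gold's criterion, then, the hypothesis that a learner is maximal in a given domain determines exactly which languages of that domain it learns. Two ideal learners can differ in scope only if they lack negative data, the domain contains nonrecursive languages, and the criterion belongs to one of the two middle rows. In that case they may have no language of the domain in common.

Our condition for the existence of a maximal machine covers the first row of the table. In the other cases of uniqueness we have named the only possible maximal collection, but have not given a comparable test of whether it is maximal. Finding such a test remains open.
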